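\documentclass[reqno,12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\lap{\lessapprox}
\def\gap{\gtrapprox}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\du}{Du}

\title{An Inverse Theorem for Fourier Decoupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We describe the superlevel sets that nearly saturate the decoupling bound for the parabola. For a sum of $N$ bounded cap functions and a height $N^{1/2+\kappa}\le\lambda\le N^{1-\kappa}$, such a set is covered, apart from a negligible portion, by neighborhoods of horizontal approximate arithmetic progressions. These have about $\lambda^2/N$ terms and spacing about $\lambda^2/N$, as in the Gauss sum example. The proof also shows that no other real-analytic arc of nonvanishing curvature has a sharp example at these heights.
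\end{abstract}
\maketitle

\section{Introduction}

Decoupling bounds the measure of the set on which a sum of wave packets is large, but it does not describe the shape of this set. The known sharp examples at intermediate heights come from number theory, and Guth \cite{G1,G2} has asked what can be said about superlevel sets and sharp examples in general. Mulherkar \cite{Mu} recently showed, for the circle, that a random union of unit balls is far from being a sharp example at these heights. He posed the problem of finding the structure that a sharp example must have. In this article we prove an inverse theorem of this kind. The main tools are a trace argument and the entropy of a random phase function.

\subsection{Setting of the Problem and Main Questions}
Let $\Gamma\subset\R^2$ be a compact real-analytic arc with nonvanishing curvature. Cover its $N^{-2}$-neighborhood by $N$ boundedly overlapping caps $\theta$ of dimensions about $N^{-1}\times N^{-2}$. Define
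\[
\mathcal F=\Big\{f=\sum_\theta f_\theta:\ f_\theta\in\mathcal S(\R^2),\ \operatorname{supp}\widehat{f_\theta}\subseteq\theta,\ \|f_\theta\|_\infty\le1\Big\}.
\]
For $f\in\mathcal F$ and $\lambda>0$ put
\[
U_\lambda=\{(x,t)\in B_{N^2}:|f(x,t)|>\lambda\},\qquad M=\lambda^2/N .
\]
The decoupling inequality of Bourgain and Demeter \cite{BD} states that
\begin{equation}\label{dec}
\|f\|_6\lesssim_\epsilon N^\epsilon\Big(\sum_\theta\|f_\theta\|_6^2\Big)^{1/2}.
\end{equation}
It implies the following bound, which was also proved directly by the high-low method of Guth, Maldague and Wang \cite{GMW}:
\begin{equation}\label{level}
|U_\lambda|\lesssim_\epsilon N^{7+\epsilon}\lambda^{-6}=N^{4+\epsilon}M^{-3}.
\end{equation}
Following \cite{Mu}, we consider two questions.

\smallskip
\noindent\textbf{Questions:}
\begin{enumerate}
\item What does $U_\lambda$ look like when \eqref{level} is nearly an equality?
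\item For which curves $\Gamma$ can this happen?
\end{enumerate}

For the parabola, the standard sharp example is a cutoff of $\sum_{n\le N}e(nx/N+n^2t/N^2)$; see Fu, Guth and Maldague \cite[\S2]{FGM}. For odd $q\sim N/M$, Gauss sums produce peaks of height about $\lambda$ at the points $(aN/q,\,bN^2/q)$ with $(b,q)=1$. The peaks form horizontal progressions of step about $M$, on lines whose mean spacing is $M^2$. So a typical square of side $M^2$ contains about one horizontal progression with $M$ terms. Our main theorem says that this picture is forced.

\begin{theorem}[Main Theorem, Informal Statement]\label{informal}
Let $\Gamma$ be the parabola and $N^{1/2+\kappa}\le\lambda\le N^{1-\kappa}$. If \eqref{level} is nearly an equality, then almost all of $U_\lambda$ lies within distance $1$ of about $(N/M)^4$ horizontal approximate progressions, each with about $M$ terms and spacing about $M$.
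\end{theorem}

There has been much recent progress on the constants in $L^6$ estimates for the parabola; see \cite{LY} and its references. We know of no earlier theorem that gives positive structural information about the sharp examples for \eqref{level}.

\subsection{Setup for Theorem \ref{informal}}
Call a finite set $P\subset\R^2$ an \emph{$\epsilon$-comb} if
\begin{itemize}
\item $P$ lies in a horizontal rectangle of width $M^2$ and height $1$;
\item $P$ is $M$-separated and $|P|\ge N^{-\epsilon}M$;
\item $P+P$ can be covered by $N^\epsilon M$ unit discs.
\end{itemize}
For comparison, $M$ random points in a square of side $M^2$ meet about $M$ horizontal unit strips. For $M$ random points on a segment of length $M^2$, the sumset needs about $M^2$ unit discs.

\begin{theorem}\label{main}
Let $\Gamma=\{(\xi,\xi^2):0\le\xi\le1\}$. For all $\kappa,\epsilon>0$ there is $\eta>0$ such that the following holds for all large $N$. If $f\in\mathcal F$ and $N^{1/2+\kappa}\le\lambda\le N^{1-\kappa}$, then there is a family of at most $N^{2\epsilon}(N/M)^4$ $\epsilon$-combs $P_j\subset U_\lambda$ such that
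\[
\Big|U_\lambda\setminus\bigcup_j\mathcal N_1(P_j)\Big|\le N^{7-\eta}\lambda^{-6}.
\]
\end{theorem}

The neighborhoods $\mathcal N_1(P_j)$ have total area $O(N^{7+2\epsilon}\lambda^{-6})$, so this covering is efficient for a sharp example. The second question is answered as a by-product.

\begin{theorem}\label{curves}
Let $\Gamma$ be a compact real-analytic arc with nonvanishing curvature that is not contained in a parabola. For every $\kappa>0$ there is $\eta>0$ such that
$|U_\lambda|\le N^{7-\eta}\lambda^{-6}$
for all large $N$, all $f\in\mathcal F$ and all $N^{1/2+\kappa}\le\lambda\le N^{1-\kappa}$.
\end{theorem}

Theorem \ref{curves} explains why Theorem \ref{main} is stated for the parabola rather than for the circle, which is the curve used in \cite{Mu}. The main work is to find a single comb.

\begin{proposition}\label{onecomb}
In the setting of Theorem \ref{main}, if $\eta$ is small enough and $N$ is large, every measurable $U\subset U_\lambda$ with $|U|\ge N^{7-\eta}\lambda^{-6}$ contains an $\epsilon$-comb.
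\end{proposition}

\begin{remark}
The exponent $\eta$ comes from a compactness argument, and we do not compute it. The restriction on $\lambda$ is natural. When $\lambda\sim N^{1/2}$, a comb is a single point. When $\lambda\sim N$, the wave packet tuning construction of Guth recalled in \cite{Mu} produces peaks at $N$ random points.
\end{remark}

\subsection{Entropy of Random Phases}
We first show that a sharp example contains four sets over which a certain exponential sum has almost no cancellation. This comes from the fourth moment of a Gram matrix. Guth and Maynard \cite{GM} used a third moment in a related way.

We then apply H\"older's inequality and Taylor expansion, as in Vinogradov's method for the zeta function \cite[\S8.5]{IK}. Our sets have no given arithmetic structure, so no mean value theorem is available. Instead we study the entropy of the digits of the resulting random phase. The key fact (Lemma \ref{mono}) is that fine digits are at least as random as coarse ones, unless the time coordinate is concentrated. This forces horizontal structure at some small scale. A second argument, using sum-product ideas of Bourgain \cite{Bo} and of He and de Saxc\'e \cite{HS}, carries the structure up to the full scale.

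\subsection{Structure and Organization of the Paper}
\begin{itemize}
\item Section \ref{sred} reduces the theorems to Propositions \ref{base} and \ref{step}, and constructs the exponential sum.
\item Sections \ref{sbase} and \ref{sstep} prove these two propositions.
\item Section \ref{srem} contains reading suggestions and open questions.
\item Appendix A contains the Fourier analysis. Appendix B lists the facts that we use about entropy and sumsets.
\end{itemize}

\subsection{Notation}
We write $e(y)=e^{2\pi iy}$, and $\mathcal N_1(P)$ for the unit neighborhood of $P$. The proofs are by contradiction along a sequence $N\to\infty$. Limits are taken along a fixed nonprincipal ultrafilter, so that all bounded sequences converge.
\begin{itemize}
\item $A\lesssim B$ means $A\le CB$, and $A\lap B$ means $A\le N^{o(1)}B$. We write $A\approx B$ if $A\lap B\lap A$.
\item A subset or event is \emph{dense} if its proportion or probability is $\gap1$. A quantity is \emph{negligible} if it is $O(N^{-c})$ for a fixed $c>0$.
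\item A statement that holds for each fixed $\epsilon>0$ also holds for some $\epsilon=o(1)$. We call this the diagonal argument.
\item For $Z\in\R^d$, $[Z]_y$ is $Z$ rounded down to the grid of side $M^{-y}$.
\item For discrete random variables, $\dim(\mathcal X\mid\mathcal Y)=\lim \mathbb H(\mathcal X\mid\mathcal Y)/\log M$, where $\mathbb H$ is Shannon entropy. We say that $\mathcal Y$ \emph{determines} $\mathcal X$ if this is $0$.
\end{itemize}
Since $N^{2\kappa}\le M\le N^{1-2\kappa}$, we have $N^{o(1)}=M^{o(1)}$. In the proofs, $M$ and its powers are rounded up to powers of two when they are used as lengths.

\section{Reduction to Propositions \ref{base} and \ref{step}}\label{sred}

After cutting $\Gamma$ into finitely many arcs and changing coordinates, we may assume that it is the graph of $\phi:[0,1]\to\R$ with $\phi''>0$. We also multiply $f$ by a Schwartz bump that is at least $1$ on $B_{N^2}$ and has Fourier support in $B_{N^{-2}}$. This changes only constants, and gives $\|f_\theta\|_p^p\lesssim N^4$ for $p=2,4,6$.

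\begin{proof}[Proof that Proposition \ref{onecomb} implies Theorem \ref{main}]
Choose combs one at a time, each outside the unit neighborhoods of the earlier ones, until the uncovered set has measure below $N^{7-\eta}\lambda^{-6}$. The chosen points are $1$-separated. Since $\widehat f$ has bounded support, their number is $\lesssim\lambda^{-6}\|f\|_6^6\lesssim N^{4+\epsilon/2}M^{-3}$, by \eqref{dec}. Each comb has at least $N^{-\epsilon}M$ points.
\end{proof}

If Proposition \ref{onecomb} or Theorem \ref{curves} fails, there is a sequence of counterexamples $U\subset U_\lambda$ with $|U|\gap N^4M^{-3}$. We fix such a sequence. Put $\sigma_*=1$ in the first case and $\sigma_*=1/2$ in the second.

\subsection{A Separated Subset}
For $v\in[0,1]$ let
\[
e_1(v)=(1,\phi'(v)),\qquad e_2(v)=\Big(0,\frac{\phi''(v)}2\Big)-\frac{\phi'''(v)}{6\phi''(v)}\,e_1(v).
\]
Write frequencies as $(v,\phi(v))+\xi e_1+\omega e_2$. Then $\Gamma$ takes the form $\omega=\xi^2+O(\xi^4)$. The \emph{coordinates adapted to $v$} of a point $z$ are $x=z\cdot e_1$ and $t=z\cdot e_2$. For the parabola this is the shear $(x,t)\mapsto(x+2vt,t)$. The following lemma is proved in Appendix A.

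\begin{lemma}\label{sep}
There are $v\in[0,1]$ and an $M$-separated set $V\subset U$, with $|V|\gap N^4M^{-3}$, such that the following hold in the coordinates adapted to $v$.
\begin{enumerate}
\item Distinct points of $V$ with $|t-t'|\le M^2$ satisfy $|x-x'|\ge M$.
\item For each dyadic $\rho\in[1/M,1]$ there is a function $f_\rho$ with $|f_\rho|\ge\rho\lambda/2$ on $V$ and $\|f_\rho\|_2^2\lesssim\rho N^5$. Its Fourier support lies in $\{|\xi|\lesssim\rho,\ |\omega-\xi^2|\lesssim N^{-2}+\rho^4\}$. For the parabola, the term $\rho^4$ is absent.
\item If $\Gamma$ is not contained in a parabola, there is a fixed $c>0$ such that every horizontal $M^{3/2}\times M$ rectangle contains at most $M^{1/2-c}$ points of $V$.
\end{enumerate}
\end{lemma}

We use these coordinates from now on. For $0\le\sigma\le1$ and $w\ge0$, a \emph{$(\sigma,w)$-rectangle} is a dyadic rectangle of width $M^{1+\sigma}$ and height $M^{2-w}$. A \emph{$\sigma$-block} is a $(\sigma,0)$-rectangle. It contains $O(M^\sigma)$ points of $V$.

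By pigeonholing and the diagonal argument, there are a dense set $V_0\subset V$ and numbers $g(\sigma,w)\ge0$, for rational $\sigma$ and $w$, such that
\begin{equation}\label{reg}
\text{each $(\sigma,w)$-rectangle meeting $V_0$ contains $\approx M^{\sigma-g(\sigma,w)}$ points of $V$.}
\end{equation}
Only $O(N^4M^{-3-\sigma})$ blocks meet $V_0$, so $g(\sigma,0)=0$.

When a value of $\sigma$ is fixed, we write
\[
H=M^\sigma,\qquad X=\frac{x}{HM},\qquad T=\frac t{M^2}.
\]
The $\sigma$-blocks become unit squares, in each of which the $X$-coordinates of $V$ are $1/H$-separated. Let $(X,T)$ be a random point of $V_0$ in one $\sigma$-block, taking each value with probability $\lap1/H$. Let $0\le s\le\sigma$ and $h=s+g(\sigma-s,w)$. By \eqref{reg}, the pair $([X]_s,[T]_w)$ takes $\lap M^h$ values, each with probability $\lap M^{-h}$. Hence
\begin{equation}\label{dims}
\dim[X]_s=s,\qquad\dim([T]_w\mid[X]_s)=g(\sigma-s,w).
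\end{equation}
Taking $\sigma=1$ shows that $g$ is nondecreasing and $1$-Lipschitz in each variable. We extend $g$ by continuity, and then \eqref{reg} and \eqref{dims} hold for all real parameters. Note that \eqref{dims} survives conditioning on a dense event. Note also that $g(\sigma,w)=0$ means that, inside each $\sigma$-block, $V_0$ meets $\lap1$ of the $(\sigma,w)$-rectangles.

\begin{proposition}\label{base}
There are $\sigma,w>0$ with $g(\sigma,w)=0$.
\end{proposition}

\begin{proposition}\label{step}
Suppose that $\sigma/2<\sigma'<\sigma<\sigma_*$ and $g(\sigma',\sigma+\sigma')=0$.
\begin{enumerate}
\item[(a)] We have $g(2\sigma'-\sigma,2\sigma)=0$.
\item[(b)] Let $\sigma'<\sigma''<(\sigma+\sigma')/2$. Some $(\sigma'',2\sigma'')$-rectangle contains $\gap M^{\sigma''}$ points of $V_0$ such that the pairwise sums of their $x$-coordinates are covered by $\lap M^{\sigma''}$ intervals of length $M^{1-\sigma''}$. In particular $g(\sigma'',2\sigma'')=0$.
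\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition \ref{onecomb} and Theorem \ref{curves}]
Let $\sigma_0$ be the largest number in $[0,\sigma_*]$ with $g(\sigma_0,2\sigma_0)=0$. It is positive by Proposition \ref{base}. Suppose that $\sigma_0<\sigma_*$, and let $s>0$ be small. Part (a), with $(\sigma',\sigma)=(\sigma_0-s,\sigma_0+s)$, gives $g(\sigma_0-3s,2\sigma_0+2s)=0$. So part (b) applies with $(\sigma',\sigma)=(\sigma_0-3s,\sigma_0+5s)$ and $\sigma''=\sigma_0+s/2$. This contradicts the maximality of $\sigma_0$. Therefore $g(\sigma_*,2\sigma_*)=0$.

In the case of Theorem \ref{curves} we obtain $g(1/2,1)=0$, which contradicts Lemma \ref{sep}(3).

For the parabola we obtain $g(1,2)=0$, so (b) applies with some $\sigma''>1-\epsilon/4$. The rectangle has height $M^{2-2\sigma''}$. One of its horizontal unit strips therefore contains $\gap M^{3\sigma''-2}\ge M^{1-3\epsilon/4}$ of the points. Their sumset is covered by $\lap M$ unit discs. Undoing the shear moves them by a common translation and $O(1)$, and they form an $\epsilon$-comb in $U$. This is again a contradiction.
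\end{proof}

\subsection{Cycles}
For $a=(X,T)$ and $b=(Y,S)$ define
\[
\Phi(a,b)=\frac{H^2(X-Y)^2}{4(T-S)}=-\Phi(b,a).
\]
A \emph{$\sigma$-cycle} consists of sets $A_1,\dots,A_4\subset V_0$, each inside a $\sigma$-block, with the following properties. The $T$-intervals of the four blocks are pairwise at distance at least $1$. After an integer translation, all coordinates satisfy $|X|,|T|\lap1$. Finally,
\begin{equation}\label{cycle}
\Big|\sum_{a_i\in A_i}e\big(\Phi(a_1,a_2)+\Phi(a_2,a_3)+\Phi(a_3,a_4)+\Phi(a_4,a_1)\big)\Big|\gap H^4 .
\end{equation}

\begin{lemma}\label{cyc}
If $0<\sigma<\sigma_*$, every dense $V'\subset V_0$ contains a $\sigma$-cycle.
\end{lemma}

\begin{proof}
Call the sets $\{i\le T<i+1\}$ slabs. By discarding at most half of $V'$, we may assume that it meets only slabs of one parity. Choose $p\le 1$ with $p\gap1$ and $|V'|\ge pN^4M^{-3}$. Choose an integer $L=N^{o(1)}$ with $Lp^{10}\to\infty$, and let $\rho=H/M$.

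Tile the plane by boxes $\Box$ made of $L\times L$ blocks. Let $\psi_\Box$ be Schwartz bumps that are at least $1$ on $\Box$ and have Fourier support in the dual box. Since $\sum_\Box\|f_\rho\psi_\Box\|_2^2\lesssim\rho N^5$, some nonempty set $A=V'\cap\Box$ satisfies
\[
|A|\gtrsim p\,\|f_\rho\psi_\Box\|_2^2/(\rho NM^3).
\]
In the variables $(\rho x,\rho^2t)=(H^2X,H^2T)$, the function $f_\rho\psi_\Box$ has Fourier support within $O(1/(LH^2))$ of a bounded arc of the parabola. Here we use $LM^2\le N^2$ and, for a general curve, $\sigma<1/2$. Lemma \ref{gram} now gives
\[
|A|\rho^2MN\lesssim (LH^2)^{-1}\|G\|\,\rho^3\|f_\rho\psi_\Box\|_2^2,
\]
where $G$ is the positive semidefinite matrix on $A$ with entries
\[
G_{ab}=\int\chi(\xi)\,e\big(H^2((X-Y)\xi+(T-S)\xi^2)\big)\,d\xi .
\]
Hence $\|G\|\gtrsim pL$.

Let $\pi_i$ be the projection to the $i$th slab. Write $G=G_0+G_1$, where $G_0=\sum_i\pi_iG\pi_i$. Within a slab, $|G_{ab}|\lesssim(1+H^2|X-Y|)^{-1/2}$, and $|G_{ab}|\lesssim H^{-10}$ once $|X-Y|$ exceeds a constant. By Lemma \ref{sep}(1) and Schur's test, $\|G_0\|\lesssim1$. Between different slabs, stationary phase gives
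\begin{equation}\label{stat}
G_{ab}=\frac{c_\pm}{H|T-S|^{1/2}}\,\chi\Big(-\frac{X-Y}{2(T-S)}\Big)e(-\Phi(a,b))+O(H^{-3}).
\end{equation}
For fixed $a$, the main term is nonzero for $O(jH)$ points in a slab at distance $j$. Since $|A|\lesssim L^2H$, we obtain $\tr G_1^2\lesssim L^3$. On the other hand, $\tr G_1^4\ge\|G_1\|^4\gtrsim p^4L^4$.

Expand $\tr G_1^4$ as the sum of the terms $\tr(\pi_iG_1\pi_jG_1\pi_kG_1\pi_lG_1)$. The terms with $i=k$ sum to $\Delta=\sum_i\|\pi_iG_1^2\pi_i\|_{HS}^2$, and so do the terms with $j=l$. The terms with both equalities are nonnegative. Since $\pi_iG_1^2\pi_i=\pi_iGG_1\pi_i$ and $\|\pi_iG^{1/2}\|^2\le\|G_0\|$,
\[
\Delta\lesssim\tr(G_1GG_1)\lesssim|\tr G_1^3|+\tr G_1^2\lesssim L^{3/2}(\tr G_1^4)^{1/2}+L^3=o(\tr G_1^4).
\]
So the terms with four distinct slabs sum to at least $\tr G_1^4-2\Delta\ge1$.

Insert \eqref{stat}, and cut $\Box$ into squares of side $L^{-100}$ in the coordinates $(X,T)$. Freezing the amplitudes on these squares changes the sum by $o(1)$. Pigeonholing over quadruples of squares gives \eqref{cycle}.
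\end{proof}

We record three properties of a cycle. First, $|A_i|\approx H$. Second, if each $A_i$ is split into $\lap1$ classes, then some choice of classes is again a cycle. Third, let $A$ be one of the sets and let $B,B'$ be its two neighbors in the cyclic order. Then
\begin{equation}\label{path}
\E_{b\in B,\,b'\in B'}\big|\E_{a\in A}\,e(\Phi(a,b)-\Phi(a,b'))\big|\gap1 .
\end{equation}
Apply H\"older's inequality and expand the $r$th power. For each fixed $r$ we find a unimodular function $\beta$ such that
\begin{equation}\label{holder}
\Big|\E_{b,b'}\,\beta(b,b')\,e\Big(\sum_{i\le r}\big(\Phi(a_i,b)-\Phi(a_i,b')\big)\Big)\Big|\gap1
\end{equation}
for a dense set of tuples $(a_1,\dots,a_r)\in A^r$.

\section{Proof of Proposition \ref{base}}\label{sbase}

Suppose that $g(\sigma,w)>0$ for all $\sigma,w>0$.

\subsection{The Random Phase}
Put $w=1/50$. Since $0\le g(\cdot,w)\le w$, there is $\sigma\in\{11w,\dots,20w\}$ with
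\begin{equation}\label{pig}
g(\sigma,w)-g(\sigma-w,w)\le w/10 .
\end{equation}
Take a $\sigma$-cycle, and put $A=A_1$ and $B=A_2$. For $\mathbf b=(b_1,\dots,b_r)\in B^r$ with $b_j=(Y_j,S_j)$, define
\[
F(T)=(F_0,F_1,F_2)(T)=\sum_{j\le r}\frac{(Y_j^2,-2Y_j,1)}{4(T-S_j)} .
\]
Then
\[
\Psi(a):=\sum_{j\le r}\Phi(a,b_j)=H^2\big(F_0(T)+F_1(T)X+F_2(T)X^2\big).
\]
Apply \eqref{holder} to tuples from $A_2$, and fix the point of $A_3$. This gives a unimodular $\alpha$ with $\E_{\mathbf b}|\E_{a\in A}\alpha(a)e(\Psi(a))|\gap1$. By the diagonal argument we may let $r\to\infty$, slowly enough that $r\lap1$. Each fixed derivative of $F$ is then $\lap1$ on the $T$-interval of the block containing $A$.

Let $A_a$ be the set of points of $A$ with the same value of $[T]_w$ as $a$. For independent uniform $a$ and $\mathbf b$, the event
\begin{equation}\label{event}
|A_a|\gap M^{\sigma-g(\sigma,w)},\qquad\big|\E_{a'\in A_a}\alpha(a')e(\Psi(a'))\big|\gap1
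\end{equation}
is dense. We condition on it for the rest of the section.

Let $J_m\in\R^{3m}$ consist of the Taylor coefficients of $F$ of order less than $m$ at the random time $T$. Define
\[
\delta(y,u)=\inf_{m,n\ge1}\ \frac1{mu}\dim\big([J_m]_{y+u}\,\big|\,[J_n]_y,\,T\big)\in[0,3].
\]
This measures the randomness of the digits of $F$ between the scales $M^{-y}$ and $M^{-y-u}$. Below, $u=2^{-j}w$ for a fixed $j$, and sums over $y$ run through the multiples of $u$.

\subsection{Entropy Estimates}

\begin{lemma}[Coarse digits]\label{top}
$\sum_{0\le y<w}u\,\delta(y,u)\ge1.8w-2u$.
\end{lemma}

\begin{proof}
Fix $m,n$ and $u\le y\le w-u$. Let $\mathcal G$ consist of $T$, the points $b_j$ with $j>2m$, and the pairs $([Y_j]_y,[S_j]_w)$ with $j\le2m$. Then $\mathcal G$ determines $[J_n]_y$.

Consider the $2m$ entries of $J_m$ that come from $F_0$ and $F_1$. Their Jacobian with respect to $Y_1,\dots,Y_{2m}$ is a nonzero constant times the determinant with rows
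\[
(Y_js_j^l,\ s_j^l)_{1\le l\le m},\qquad s_j=(T-S_j)^{-1}.
\]
This is a fixed nonzero polynomial in the $Y_j$ and $s_j$. We claim that its absolute value is $\gap1$ with probability $1-o(1)$.

Fix a small $\epsilon>0$, and work before conditioning on \eqref{event}. The variable $Y_j$ lies in a given interval of length $M^{-\epsilon}$ with probability $\lap M^{-\epsilon}$. By \eqref{reg}, $S_j$ lies in an interval of this length that depends on $[Y_j]_w$ with probability $\lap M^{-g(\sigma-w,\epsilon)}$. Both probabilities are negligible. Reveal $[Y_1]_w,S_1,[Y_2]_w,S_2,\dots$ in turn, and use that a monic polynomial of degree $d$ is at least $M^{-d\epsilon}$ in absolute value outside $d$ intervals of length $2M^{-\epsilon}$. Outside an event of negligible probability, the determinant has absolute value at least $M^{-O_m(\epsilon)}$. That event stays negligible after conditioning, and the claim follows.

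Given $\mathcal G$, these $2m$ entries are affine functions of the $Y_j$, up to an error $\lap M^{-2y}+M^{-w}\lesssim M^{-y-u}$. So $\mathcal G$ and $[J_m]_{y+u}$ determine $[Y_j]_{y+u}$ for $j\le2m$. By (B2) and \eqref{dims},
\[
\delta(y,u)\ge2u^{-1}\dim([Y_1]_{y+u}\mid[Y_1]_y,[S_1]_w).
\]
Now sum over $y$. By \eqref{dims} and \eqref{pig}, $\dim([Y_1]_w\mid[S_1]_w)\ge0.9w$.
\end{proof}

\begin{lemma}[Fine digits]\label{bottom}
$\sum_{2\sigma-w\le y<2\sigma}u\,\delta(y,u)\le1.3w$.
\end{lemma}

\begin{proof}
Fix a small $\epsilon>0$, and fix the values of $T$ and $[J_{50}]_{2\sigma-w+\epsilon}$. For $a'=(X',T')\in A_a$, expand $F(T')$ around $T$. Up to a constant, a function of $a'$ that is now fixed, and a negligible error,
\[
\Psi(a')=H^2F_1(T)X'+H^2F_2(T)X'^2 .
\]
The two coefficients range over a set of diameter $O(M^{w-\epsilon})$. By \eqref{reg}, \eqref{pig} and \eqref{event}, $X'$ lies in any interval of length $M^{-w}$ with probability $\lap M^{w/10}M^{-w}$. By Lemma \ref{list}, the pair of coefficients lies in $\lap M^{0.3w}$ unit squares. The entry $F_0(T)$ contributes at most $w$ to the dimension. Letting $\epsilon\to0$, we get
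\[
\dim([J_1]_{2\sigma}\mid[J_{50}]_{2\sigma-w},T)\le1.3w .
\]
The lemma follows from the chain rule, taking $m=1$ and $n=50$ in the definition of $\delta$.
\end{proof}

\begin{lemma}[Monotonicity]\label{mono}
For multiples $0\le y_-<y_+$ of $u$,
\[
\sum_{y_-\le y<y_+}(y_+-y-u)\,\delta(y,u)\le\sum_{y_-\le y<y_+}(y+u-y_-)\,\delta(y,u).
\]
\end{lemma}

\begin{proof}
The function $g(\sigma,\cdot)$ is continuous and nondecreasing, and it vanishes only at $0$. So there are arbitrarily small $\tau>0$ with $g(\sigma,\tau')>g(\sigma,\tau)$ for all $\tau'>\tau$. Fix such a $\tau$ and an integer $D>y_+/\tau$.

Put $T_0=[T]_\tau$, and let $c=(c_l)_{l<D}$ be the Taylor coefficients of $F$ at $T_0$. The polynomial
\[
C(s)=\sum_{l<D}c_lM^{-l\tau}s^l
\]
agrees with $F(T_0+M^{-\tau}s)$ on $[0,1]$ to within $o(M^{-y_+})$, as does each fixed derivative. We identify $C$ with its list of coefficients, and estimate
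\[
h=\dim\big([C]_{y_+}\,\big|\,T_0,[c]_{y_-}\big)
\]
in two ways.

\emph{Lower bound.} Condition also on $T$. Then $[C]_{y_+}$ determines $[J_{m(y)}]_{y+u}$, where $m(y)=\lfloor(y_+-y-u)/\tau\rfloor$. Reveal these variables in increasing order of $y$. Everything known before step $y$, including $[c]_{y_-}$, is determined by $[J_{2D}]_y$ and $T$. Hence
\begin{equation}\label{lower}
h\ge\sum_y m(y)\,u\,\delta(y,u).
\end{equation}

\emph{Upper bound.} By the chain rule, $h=\sum_yh_y$, where
\[
h_y=\dim\big([C]_{y+u}\,\big|\,[C]_y,T_0,[c]_{y_-}\big).
\]
The coefficients of $C$ of order $l\ge(y+u-y_-)/\tau$ are already known from $[c]_{y_-}$ to precision $M^{-y-u}$. Fix $m$ and $n$, and let $q=\lceil(y+u-y_-)/(m\tau)\rceil$. Let $T_1,\dots,T_q$ be conditionally independent copies of $T$ given $(T_0,\mathbf b)$. By (B2), the mutual information satisfies
\[
I(T_1,\dots,T_q;\mathbf b\mid T_0)\le q\,I(T;\mathbf b)=o(\log M).
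\]
So we may add $T_1,\dots,T_q$ to the conditioning in $h_y$ without changing its value.

With probability $1-o(1)$, the law of $a$ given $(T_0,\mathbf b)$ is uniform on $\gap M^{\sigma-g(\sigma,\tau)}$ points. By \eqref{reg} and the choice of $\tau$, the $T_j$ are therefore $M^{-\tau-o(1)}$-separated with probability $1-o(1)$. Hermite interpolation now shows that the vectors $[J_m(T_j)]_{y+u}$, $j\le q$, determine the remaining coefficients of $[C]_{y+u}$. Moreover, $[C]_y$ and $T_j$ determine $[J_n(T_j)]_{y-n\tau}$. Each pair $(T_j,\mathbf b)$ has the law of $(T,\mathbf b)$, so
\begin{equation}\label{upper}
h_y\le q\,\Big(\dim\big([J_m]_{y+u}\,\big|\,[J_n]_y,T\big)+3n^2\tau\Big).
\end{equation}
For each $y$ choose $m,n$ that nearly attain the infimum defining $\delta(y,u)$. These do not depend on $\tau$. Multiply \eqref{lower} and \eqref{upper} by $\tau/u$, and let $\tau\to0$.
\end{proof}

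\begin{proof}[Proof of Proposition \ref{base}]
View $\delta(\cdot,u)$ as a step function on $[0,2\sigma]$, and let $\delta$ be a weak limit point as $u\to0$. By Lemma \ref{mono}, on every interval we have
\[
\int_{y_-}^{y_+}\delta(y)(2y-y_--y_+)\,dy\ge0 .
\]
The same holds for mollifications of $\delta$. Shrinking the interval shows that these have nonnegative derivative, so $\delta$ agrees almost everywhere with a nondecreasing function. But its mean is at least $1.8$ on $[0,w]$ by Lemma \ref{top}, and at most $1.3$ on $[2\sigma-w,2\sigma]$ by Lemma \ref{bottom}. This is a contradiction.
\end{proof}

\section{Proof of Proposition \ref{step}}\label{sstep}

Throughout this section, $\sigma/2<\sigma'<\sigma<\sigma_*$ and $g(\sigma',\sigma+\sigma')=0$.

\subsection{Nearby Pieces Share a Time}

\begin{lemma}\label{share}
We have $g(\sigma,2\sigma')=0$.
\end{lemma}

\begin{proof}
By continuity we may decrease $\sigma'$ slightly, and so assume that $g(\sigma',\sigma+\sigma'+c)=0$ for some $c>0$. Take a $\sigma$-cycle and sets $A,B,B'$ as in \eqref{path}. Cut them into \emph{pieces} by the $(\sigma',\sigma+\sigma'+c)$-rectangles. With $n=M^{\sigma'}$, there are $\lap H/n$ pieces, each with $O(n)$ points.

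Fix a small $w>0$, and suppose that $g(\sigma,2\sigma'-w)>g(\sigma,w)$. Let $a,a'\in A$ be uniform and conditionally independent given $[T]_w$. By \eqref{path} and the Cauchy--Schwarz inequality,
\begin{equation}\label{box}
\E\,e\big(\Phi(a,b)-\Phi(a,b')-\Phi(a',b)+\Phi(a',b')\big)\gap1 .
\end{equation}
By \eqref{reg}, the event $|T-T'|\le2M^{w-2\sigma'}$ has negligible probability. So does the event that one of the four points lies in a piece with fewer than $nM^{-w/10}$ points.

Fix four pieces that survive these two removals. Each has width $n/H$ and height $M^{-c}/(nH)$, and the second derivatives of $\Phi$ are $\lap H^2$. So moving each point down to the bottom of its rectangle changes $\Phi(a,b)$ by a function of $a$, a function of $b$, and a negligible error. Up to such terms, the phase in \eqref{box} is the bilinear form in $(X,X')$ and $(Y,Y')$ with matrix
\[
-\frac{H^2}2\begin{pmatrix}(T-S)^{-1}&-(T-S')^{-1}\\-(T'-S)^{-1}&(T'-S')^{-1}\end{pmatrix}.
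\]
Put $\Delta=|T-T'|\in[M^wn^{-2},M^{-w}]$. The determinant has size $\approx H^4\Delta$. After rescaling the pieces to unit width, the singular values are $\approx n^2$ and $\approx n^2\Delta$. By Lemma \ref{sieve}, the sum over the four pieces is
\[
\lap n^4\big(\Delta+(n^2\Delta)^{-1}\big)^{1/2}\lesssim n^4M^{-w/2}.
\]
This is a negligible fraction of the number of terms, contradicting \eqref{box}. Hence $g(\sigma,2\sigma'-w)=g(\sigma,w)\le w$, and we let $w\to0$.
\end{proof}

\subsection{Moment Relations}
Put $k=2(\sigma-\sigma')<\sigma$ and $K=M^k$. Take a $\sigma$-cycle inside an arbitrary dense set $V'\subset V_0$. By Lemma \ref{share} we may assume that each of its sets lies in one $(\sigma,2\sigma')$-rectangle. On the set $A$ write $T=T_0+KH^{-2}R$ with $0\le R<1$.

Let $(a_1,a_2,a_3)$ be uniform on the dense set of triples given by \eqref{holder}, and put
\[
p_1=\sum X_i,\qquad p_2=\sum X_i^2,\qquad m_0=\sum R_i,\qquad m_1=\sum X_iR_i .
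\]

\begin{lemma}\label{mom}
Proposition \ref{step}(a) holds, and $([p_1]_k,[p_2]_k)$ determines $([m_0]_k,[m_1]_k)$.
\end{lemma}

\begin{proof}
Write $b=(Y,S_0+KH^{-2}R_b)$ and $d=T_0-S_0$. Since $K^2/H^2$ is negligible, we have up to a negligible error
\[
4\Phi(a,b)=\frac{H^2(X-Y)^2}d-\frac{K(R-R_b)(X-Y)^2}{d^2}.
\]
So, up to a function of the triple and a function of $b$, the sum $4\sum_i\Phi(a_i,b)$ equals
\[
-\frac2d\Big(H^2p_1-\frac{Km_1}d\Big)Y-\frac{Km_0}{d^2}Y^2+\frac{KR_b}{d^2}(p_2-2p_1Y).
\]
The same holds for $b'$, with a number $d'$ satisfying $|d-d'|\ge1$.

Fix $[p_1]_{\sigma+\epsilon}$ and $[p_2]_{k+\epsilon}$. The last term can then be absorbed into $\beta$, with negligible error. The coefficients of $Y$ and $Y^2$ vary by $\lap HM^{-\epsilon}+K$. Apply Lemma \ref{list} to $(Y,Y')$, with $w=\sigma$ and $D=1$. It confines each of
\[
Km_0,\qquad H^2p_1-Km_1/d,\qquad H^2p_1-Km_1/d'
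\]
to $\lap1$ unit intervals. Subtract the last two, and let $\epsilon\to0$. We find that
\begin{equation}\label{fine}
([p_1]_\sigma,[p_2]_k)\text{ determines }([m_0]_k,[m_1]_k).
\end{equation}

Next we remove the fine digits of $p_1$. Let $\mathcal W=(a_1,[X_2]_k,a_3)$. We have $\dim([p_1]_\sigma\mid[p_1]_k)\le\sigma-k$, while $\dim([p_1]_\sigma\mid\mathcal W)=\sigma-k$ by (B2) and \eqref{dims}. So $[p_1]_\sigma$ and $\mathcal W$ are independent, at the level of dimension, given $[p_1]_k$. It follows that
\begin{equation}\label{drop}
\dim(\mathcal X\mid\mathcal Y,[p_1]_\sigma)=\dim(\mathcal X\mid\mathcal Y)
\end{equation}
whenever $\mathcal W$ determines $(\mathcal X,\mathcal Y)$ and $\mathcal Y$ determines $[p_1]_k$.

Take $\mathcal X=[R_1]_k$ and $\mathcal Y=([X_1]_k,[X_2]_k,a_3)$. With probability $1-o(1)$ we have $|X_1-X_2|\gap1$, and then $R_1$ can be recovered from $m_0$ and $m_1$. So the left side of \eqref{drop} vanishes by \eqref{fine}. By (B2), $[X_1]_k$ determines $[R_1]_k$. By \eqref{dims} this says that $g(\sigma-k,2\sigma)=0$, which is (a).

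In particular $[X_2]_k$ determines $[R_2]_k$. We may therefore apply \eqref{drop} again, with $\mathcal X=([m_0]_k,[m_1]_k)$ and $\mathcal Y=([p_1]_k,[p_2]_k)$.
\end{proof}

\subsection{A Sum-Product Argument}
Let $\R[\iota]$ be the ring of dual numbers, in which $\iota^2=0$. Write its elements as $r=\re r+\iota\du r$. For $Z=X+\iota R$ we have
\[
\sum Z_i=p_1+\iota m_0,\qquad\sum Z_i^2=p_2+2\iota m_1 .
\]
Put $\rho=K^{-1/2}$.

\begin{lemma}\label{quad}
There is a quadratic polynomial $Q$, with coefficients $\lap1$, such that $|R-Q(X)|\lap\rho$ on a dense subset of $A$.
\end{lemma}

\begin{proof}
\emph{Step 1: many small sums.} Put $z=[Z]_{k/2}$ and $W=[Z]_k-z$. Since $g(\sigma',\sigma+\sigma')=0$, there are $\lap1$ values of $z$ with a given real part. By (a), the same is true of $[Z]_k$. Let $P(z)$ be the set of values of $W$ that occur with $z$, so that $|P(z)|\lap K^{1/2}$.

Discard an event of probability $o(1)$, so that $|\re(z_i-z_j)|\gap1$ for $i\ne j$ and each $z_i$ represents $\gap\rho H$ points of $A$. Given $\mathbf z=(z_1,z_2,z_3)$, the pair $([p_1]_k,[p_2]_k)$ has dimension at most $k$. Since $W_i^2=O(1/K)$, Lemma \ref{mom} gives
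\[
\dim\Big(\big[\textstyle\sum W_i\big]_k,\big[\sum z_iW_i\big]_k\,\Big|\,\mathbf z\Big)\le k .
\]
This pair determines $[W_1+sW_3]_k$, where
\[
s=\frac{z_3-z_2}{z_1-z_2}.
\]
Together with $W_1$ and $W_3$ it also determines $W_2$, and $\dim(W_2\mid W_1,W_3,\mathbf z)=k/2$. Therefore
\[
\dim([W_1+sW_3]_k\mid\mathbf z)\le k/2 .
\]

By (B3), the variable $(\mathbf z,[W_1+sW_3]_k)$ has collision probability $\gap K^{-2}$. Each value of $(\mathbf z,W_1,W_3)$ has probability $\lap K^{-5/2}$, so there are $\gap K^3$ colliding pairs. There are $\lap K^{3/2}$ values of $\mathbf z$, and each contributes $\lap K^{3/2}$ pairs. So we can fix $z_1,z_3$ such that, for $\gap K^{1/2}$ values of $z_2$, the sets $P(z_1)$ and $sP(z_3)$ have additive energy $\gap K^{3/2}$ at scale $1/K$.

\emph{Step 2: a ring of multipliers.} This step follows Bourgain \cite{Bo}. Sizes are covering numbers at scale $1/K$. Write $P\sim P'$ if $P$, $P'$ and $P+P'$ all have size $\approx K^{1/2}$. By (B4) this relation is transitive, and it passes to dense subsets. It is also preserved under multiplication by $s^{\pm1}$.

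By the Balog--Szemer\'edi--Gowers theorem, for each $s$ there are dense subsets $P_s'\subset P(z_1)$ and $P_s\subset P(z_3)$ with $P'_s\sim sP_s$. By Cauchy--Schwarz there is $s_0$ such that $P_s\cap P_{s_0}$ and $P'_s\cap P'_{s_0}$ are dense for a dense set of $s$. For these $s$, and for $P=P_{s_0}$,
\[
sP\sim sP_s\sim P_s'\sim P_{s_0}'\sim s_0P .
\]
Let $\mathcal R$ be the set of the corresponding ratios $s/s_0$. Its real parts contain $\gap1/\rho$ points that are $\rho$-separated.

Call $r$ a \emph{multiplier} if $|r|\lap1$ and $rP$ is covered by $\lap1$ translates of the $1/K$-neighborhood of $P-P$. By (B4), the elements of $\mathcal R$ are multipliers, and so are sums, differences and products of multipliers. Every multiplier satisfies $|P+rP|\lap K^{1/2}$. We claim that
\begin{equation}\label{vert}
\text{a multiplier $r$ with $|\re r|\lap\rho$ has $|\du r|\lap\rho$.}
\end{equation}
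Indeed, for such an $r$ we have $rW=\iota\du r\re W+O(M^{o(1)}/K)$. The set $P$ has $\approx K^{1/2}$ different real parts. Hence $|P+rP|\gap K\min(1,|\du r|)$, and \eqref{vert} follows.

\emph{Step 3: the multipliers lie near a line.} The idea of this step is taken from He and de Saxc\'e \cite[Lemmas 2.8 and 2.9]{HS}. Let $\mu,\mu'$ be independent and uniform on the $\rho$-neighborhood of $\re\mathcal R$. Their density is $\lap1$, so Cauchy--Schwarz and Plancherel give $|\E e(\xi\mu\mu')|\lap|\xi|^{-1/2}$.

Consider the alternating sum of six independent copies of $\mu\mu'$. Its characteristic function is nonnegative and $\lap(1+|\xi|)^{-3}$. So its density has Lipschitz constant $\lap1$, and attains its maximum, which is $\gap1$, at the origin. Thus the density is positive on $[0,\ell]$ for some $\ell\approx1$. For each $x\in[0,\ell]$ we can therefore choose an alternating sum $r_x$ of six products of two elements of $\mathcal R$, with $|\re r_x-x|\lap\rho$.

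Put $c=\du r_\ell/\ell$ and $\psi(x)=\du r_x-cx$. Apply \eqref{vert} to $2r_x-r_{2x}$ if $x\le\ell/2$, and to $2r_x-r_\ell-r_{2x-\ell}$ otherwise. This gives $2\sup|\psi|\le\sup|\psi|+M^{o(1)}\rho$, so $\sup|\psi|\lap\rho$. Now let $r,r'\in\mathcal R$ with $x=\re(r-r')\in[0,\ell]$. Applying \eqref{vert} to $r-r'-r_x$ gives $|\du(r-r')-cx|\lap\rho$. So a dense part of $\mathcal R$ lies within $\lap\rho$ of a line of slope $\lap1$.

The same is then true of the numbers $(z_1-z_2)^{-1}=(s-1)/(z_3-z_1)$. If $z_1-z_2=x+\iota y$, its inverse is $x^{-1}-\iota yx^{-2}$. So $y$ is within $\lap\rho$ of a fixed quadratic polynomial in $x$. This holds for $\gap1/\rho$ values of $z_2$, and each of them represents $\gap\rho H$ points of $A$.
\end{proof}

\subsection{The Lines Are Horizontal}

\begin{proof}[Proof of Proposition \ref{step}(b)]
Put $\bar\sigma=(\sigma+\sigma')/2$. A $\sigma''$-block has $X$-width at most $\rho^{1/2}$, so $Q$ is affine on it up to an error $\lap\rho$. By Lemma \ref{quad}, every dense $V'\subset V_0$ therefore contains a \emph{segment} with $\gap M^{\sigma''}$ points. By a segment we mean a subset of a $\sigma''$-block on which $T$ is within $M^{-\sigma''-\bar\sigma}$ of an affine function of $x$ that varies by at most $M^{-\sigma}$ on the block.

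For fixed $\epsilon>0$, remove segments with at least $M^{\sigma''-\epsilon}$ points from $V_0$ for as long as possible. What remains is not dense. By the diagonal argument, half of $V_0$ is a union of segments, with $\lap1$ of them in each block. By Lemma \ref{cyc} there is a $\sigma''$-cycle whose four sets are segments.

From now on put $H=M^{\sigma''}$, and use the corresponding coordinate $X$. For some fixed $c>0$, the points of $A_i$ satisfy
\[
T=T_i+c_iH^{-2}X+O(H^{-2-c}),\qquad|c_i|\le H^{1-c}.
\]
For neighbors $i,j$ in the cycle, put
\[
\gamma_{ij}=\frac{2c_i+c_j}{T_i-T_j}.
\]
Let $a\in A_i$ and $b\in A_j$. Up to a function of $a$, a function of $b$, and a negligible error, Taylor expansion gives
\[
\Phi(a,b)=-\frac{H^2}{2(T_i-T_j)}\Big(X-\frac{\gamma_{ij}X^2}{2H^2}\Big)\Big(Y-\frac{\gamma_{ji}Y^2}{2H^2}\Big).
\]
Apply \eqref{holder} to pairs from $A_i$, and put $p_1=X_1+X_2$ and $p_2=X_1^2+X_2^2$. Use Lemma \ref{list} as in the proof of Lemma \ref{mom}, with the last bracket in place of $Y$. For both neighbors $j,j'$ of $i$, we find that
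\begin{equation}\label{last}
[p_1]_{\sigma''}\text{ determines }[2H^2p_1-\gamma_{ij}p_2]_0 .
\end{equation}
Suppose that $|\gamma_{ij}-\gamma_{ij'}|\ge M^{2\epsilon}$ for a small fixed $\epsilon>0$. Then $[p_1]_{\sigma''}$ determines $[p_2]_{2\epsilon}$. Since $(X_1-X_2)^2=2p_2-p_1^2$, it also determines $[X_1]_\epsilon$. This is impossible, because $[p_1]_{\sigma''}$ has dimension $\sigma''$ both with and without conditioning on $a_1$.

Write $\equiv$ for equality up to an additive error $M^{o(1)}$. We have shown that there are numbers $\gamma_i$ with
\[
2c_i+c_j\equiv\gamma_i(T_i-T_j)\qquad\text{for all neighbors }i,j .
\]
Subtracting the equations for $(1,2)$ and $(1,4)$ gives $c_2-c_4\equiv-\gamma_1(T_2-T_4)$. The same holds with $\gamma_3$, so $\gamma_1\equiv\gamma_3$. Likewise $\gamma_2\equiv\gamma_4$. Subtracting the equations for $(2,1)$ and $(4,1)$ now gives $2(c_2-c_4)\equiv\gamma_2(T_2-T_4)$. Hence $\gamma_2\equiv-2\gamma_1$, and by symmetry $\gamma_1\equiv-2\gamma_2$. So every $\gamma_i\equiv0$. Then $2c_1+c_2\equiv2c_2+c_1\equiv0$, and so $c_1\equiv0$.

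It follows that $A_1$ lies in $\lap1$ of the $(\sigma'',2\sigma'')$-rectangles. Moreover, \eqref{last} gives $\dim[X_1+X_2]_{2\sigma''}\le\sigma''$. By (B3), the $X$-coordinates of $A_1$ have additive energy $\gap H^3$ at scale $H^{-2}$. By (B4), a dense subset of them has sumset covered by $\lap H$ intervals of length $H^{-2}$. In the coordinate $x$ this length is $M/H$. Passing to a single rectangle completes the proof.
\end{proof}

\section{Further Remarks}\label{srem}

\subsection{Suggestions For Reading This Paper}
On a first reading, it may help to simplify as follows.
\begin{enumerate}
\item Take Lemma \ref{cyc} as the starting point. Sections \ref{sbase} and \ref{sstep} use nothing else about $f$.
\item Read $\dim$ as a count of independent digits, and ignore conditioning on dense events.
\item Picture the digits of the Taylor coefficients in Lemma \ref{mono} as a triangle. The lower bound reads the triangle so that coarse digits have the most weight. The upper bound reads it so that fine digits have the most weight.
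\end{enumerate}

\subsection{What Remains Open}
Theorem \ref{main} describes $U_\lambda$ on squares of side $M^2$. In the Gauss sum example, the combs in different squares also line up along about $(N/M)^2$ full horizontal lines, at rational times. We do not prove any such global alignment. We also do not determine the best exponent in Theorem \ref{curves}.

\section*{Appendix A: Some Results in Fourier Analysis}

We use three standard estimates; see \cite{De}. The first is the Strichartz estimate
\[
\Big\|\int h(Y)e(\xi Y+\xi'Y^2)\,dY\Big\|_{L^6(\R^2)}\lesssim\|h\|_2 .
\]
The second is the bilinear estimate $\|F_1F_2\|_2^2\lesssim Lr^{-2}\|F_1\|_2^2\|F_2\|_2^2$. It holds when the $\widehat{F_i}$ are supported in the $O(1/r)$-neighborhoods of two $1/L$-separated arcs of $\Gamma$, with $r\gg L$. The third is C\'ordoba's observation that the sets $\theta-\theta'$ have bounded overlap, as $(\theta,\theta')$ ranges over pairs of caps that are more than $C/N$ apart.

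\begin{lemma}\label{gram}
Let $\chi\ge0$ be a smooth cutoff, and let $\mathcal K(z)=\int\chi(\xi)e(z\cdot(\xi,\phi(\xi)))\,d\xi$. Suppose that $\widehat F$ is supported where $\chi(\xi)=1$ and $|\omega-\phi(\xi)|\lesssim1/r$. For a finite set $A$, the matrix $G=(\mathcal K(a-b))_{a,b\in A}$ is positive semidefinite, and
\[
\sum_{a\in A}|F(a)|^2\lesssim r^{-1}\|G\|\,\|F\|_2^2 .
\]
\end{lemma}

\begin{proof}
We have $G=EE^*$, where $E:L^2(\chi\,d\xi)\to\ell^2(A)$ is the extension operator. Foliate the support of $\widehat F$ by vertical translates of the curve, and apply Cauchy--Schwarz in the translation parameter.
\end{proof}

\begin{lemma}\label{list}
Let $b$ be a random variable, let $|\beta(b)|\le1$, and let $Y(b)\in\R^d$ with $d\le2$ and $|Y|\lap1$. Suppose that $Y$ lies in any cube of side $M^{-w}$ with probability $\lap DM^{-dw}$. Let $\Xi\subset\R^{2d}$ have diameter $O(M^{w-c})$ for a fixed $c>0$. If
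\[
\Big|\E\,\beta(b)\,e\Big(\sum_{j\le d}(\xi_jY_j+\xi'_jY_j^2)\Big)\Big|\gap1\quad\text{for all }(\xi,\xi')\in\Xi,
\]
then $\Xi$ is covered by $\lap D^3$ unit cubes.
\end{lemma}

\begin{proof}
By changing $\beta$ we may assume that $0\in\Xi$. Smearing $Y$ over cubes of side $M^{-w}$ then causes a negligible error. The expectation becomes an integral against a function $h$ with $\|h\|_1\le1$ and $\|h\|_2^2\lap D$. As a function of $(\xi,\xi')$, this integral has Lipschitz constant $\lap1$. The sixth power of its $L^6$ norm is $\lap D^3$, by the Strichartz estimate in each variable and Minkowski's inequality.
\end{proof}

\begin{lemma}\label{sieve}
Let $\mathcal X,\mathcal Y\subset[0,1]^2$ be $1/n$-separated. Let $C$ be a real matrix with singular values $\mu_1\ge n$ and $\mu_2\ge1$. For weights bounded by $1$,
\[
\Big|\sum_{x\in\mathcal X,\,y\in\mathcal Y}\alpha_x\beta_y\,e(x\cdot Cy)\Big|^2\lesssim\mu_1\mu_2\,n^4(1+n/\mu_2)^2 .
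\]
\end{lemma}

\begin{proof}
Change orthonormal coordinates so that $C$ is diagonal. The double large sieve \cite[Lemma 2.4]{BI} bounds the left side by $O(\mu_1\mu_2N_{\mathcal X}N_{\mathcal Y})$. Here $N_{\mathcal X}$ counts the pairs in $\mathcal X$ with $|x_i-x_i'|\le1/\mu_i$ for $i=1,2$, and $N_{\mathcal Y}$ is defined in the same way. Both counts are $O(n^2(1+n/\mu_2))$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{sep}]
\emph{Step 1: broad points.} Choose $L=N^{o(1)}$ much larger than the losses in \eqref{dec} and in the lower bound for $|U|$. Split $f$ smoothly into $O(L)$ pieces $f_I$, over intervals of length about $1/L$. By \eqref{dec}, $\|f_I\|_6^6\le N^{o(1)}(N/L)^3N^4$, with a loss that does not depend on $L$. So the set where some $|f_I|\ge\lambda/100$ has measure $o(|U|)$. Remove it from $U$.

At each remaining point, two $1/L$-separated pieces satisfy $|f_If_{I'}|\gtrsim\lambda^2/L^2$. Let $M\le r\lesssim N$, and suppose that $|f|^2$ has mean at most $\Lambda N$ on every ball $B(a,r')$ with $r'\ge r$. The bilinear estimate, applied to localizations of the $f_I$, gives
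\begin{equation}\label{bil}
|U\cap B(a,5r)|\lesssim L^7\Lambda^2r^2M^{-2}.
\end{equation}

\emph{Step 2: heavy balls.} This is a version of the high-low argument of \cite{GMW}. Let $\Lambda$ be a large constant. Call a ball of dyadic radius $r\ge L^8M$ \emph{heavy} if $|f|^2$ has mean greater than $\Lambda N$ on it. By local orthogonality, heavy balls have $r\le N$.

Let $\psi_r\ge0$ be an $L^1$-normalized bump at scale $r$, with Fourier support in a ball of radius $O(1/r)$ and with $\psi_r\gtrsim r^{-2}$ on $B_{2r}$. On a heavy ball,
\[
\sum_{\theta,\theta'}(f_\theta\overline{f_{\theta'}})*\psi_r=|f|^2*\psi_r\gtrsim\Lambda N .
\]
The pairs at distance $O(1/N)$ contribute $O(N)$. Only $O(N^2/r)$ other pairs contribute. By bounded overlap, their sum has squared $L^2$ norm $O(N^6/r)$. So the heavy balls of radius $r$ cover an area $O(N^4/r)$.

For each center of a heavy ball, take the largest heavy ball with that center. By the Vitali covering lemma and \eqref{bil}, the centers that lie in $U$ have measure
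\[
\lesssim\sum_{r\ge L^8M}L^7M^{-2}N^4/r\lesssim L^{-1}N^4M^{-3}.
\]
Remove them. For every remaining $a\in U$,
\begin{equation}\label{light}
\int_{B(a,r)}|f|^2\lap Nr^2\qquad\text{for all }r\ge M .
\end{equation}
By \eqref{bil}, $|U\cap B(a,M)|\lap1$. So a maximal $M$-separated subset $V\subset U$ has $\gap N^4M^{-3}$ points.

\emph{Step 3: counting points in balls.} We claim that
\begin{equation}\label{frost}
|V\cap B(a,r)|\lap r/M\qquad\text{for }M\le r\lesssim M^2 .
\end{equation}
Let $D$ be the maximum of $|V\cap B(a,r)|M/r$ over $a\in V$ and $M\le r\le M^2/L'$. Apply Lemma \ref{gram} to a localization of $f$ to $B(a,r)$. By \eqref{light}, $|V\cap B(a,r)|\lap\|G\|\,r/M$. Since $|\mathcal K(z)|\lesssim(1+|z|)^{-1/2}$, Schur's test gives $\|G\|\lesssim1+Dr^{1/2}/M$. Thus $D\le N^{o(1)}(1+D/\sqrt{L'})$, with a loss that does not depend on $L'$. A large enough $L'=N^{o(1)}$ gives $D\lap1$, and \eqref{frost} follows by covering.

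\emph{Step 4: choosing $v$.} Split $f$ smoothly into pieces $f_\tau$, indexed by the dyadic intervals $\tau\subset[0,1]$ of length $1/M$. Each $f_\tau$ is the convolution of $f$ with a modulated $L^1$-normalized bump at scale $M$, and the modulations are $1/M$-separated. Bessel's inequality and \eqref{light} give $\sum_\tau|f_\tau(a)|^2\lap N$ for $a\in V$.

Let $v$ be uniform in $[0,1]$. Let $f_{\rho,v}$ be the sum of the $f_\tau$ over the dyadic interval of length $\rho$ that contains $v$. As $\rho$ decreases from $1$ to $1/M$, the values $f_{\rho,v}(a)/\rho$ form a martingale starting at $f(a)$. Its second moment is $\lap MN\sim\lambda^2$. Stop it when its modulus falls below $\lambda/2$. By optional stopping and Cauchy--Schwarz, it is never stopped with probability $\gap1$.

For $|b-a|=r$, the probability that $|(b-a)\cdot e_1(v)|\le M$ is $O(M/r)$. By \eqref{frost}, the expected number of such $b\in V$ with $r\lesssim M^2$ is $\lap1$.

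Suppose that $\Gamma$ is not contained in a parabola. The direction of $e_2(v)$ is the affine normal direction, characterized by the vanishing of the cubic term. It is not constant: otherwise we could make it vertical by a linear map, and then $\phi'''$ would vanish identically. By analyticity, $|(b-a)\cdot e_2(v)|\le M$ has probability $O((M/r)^{c_0})$ for a fixed $c_0\in(0,1)$. By \eqref{frost}, the expected number of such $b\in V$ with $r\lesssim M^{3/2}$ is $\lap M^{(1-c_0)/2}$.

By Markov's inequality and Fubini's theorem, there are a value of $v$ and a dense set of $a\in V$ for which the martingale is never stopped and these counts hold up to a factor $N^{o(1)}$. Keep only those points. Each of them violates (1) with $\lap1$ others, so a further dense subset satisfies (1). The second count gives (3). For (2), let $f_\rho$ be $f_{\rho,v}$, modulated so that the frequency $(v,\phi(v))$ moves to the origin.
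\end{proof}

\section*{Appendix B: Probability Background}

Our use of $\dim$ is modeled on the coarse dimension of Hrushovski \cite{Hr}. We need the following standard facts.

\smallskip\noindent\textbf{(B1)} The chain rule holds for $\dim$, and conditioning does not increase it. For $Z\in\R^d$, replacing $[Z]_y$ by $[Z]_{y+\epsilon}$ changes any dimension by at most $d\epsilon$. Suppose that $\mathcal X$ takes $M^{O(1)}$ values and that, outside an event of probability $o(1)$, each value of $\mathcal Y$ is compatible with $\lap1$ of them. Then $\mathcal Y$ determines $\mathcal X$.

\smallskip\noindent\textbf{(B2)} Condition independent variables $\mathcal X,\mathcal Y$ on an event of probability $p$. The new law has relative entropy $\log(1/p)$ with respect to a product measure, so $I(\mathcal X;\mathcal Y)\le\log(1/p)$. In particular, independence persists at the level of dimension after conditioning on a dense event.

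\smallskip\noindent\textbf{(B3)} By Jensen's inequality, two independent copies of $\mathcal X$ agree with probability at least $e^{-\mathbb H(\mathcal X)}$.

\smallskip\noindent\textbf{(B4)} The following results hold for covering numbers at a fixed scale in $\R^d$; see \cite{Ta}. Let $P,P',P''$ have size $\approx n$.
\begin{itemize}
\item (Balog--Szemer\'edi--Gowers) If $P$ and $P'$ have additive energy $\gap n^3$, then they have dense subsets whose sumset has size $\approx n$.
\item (Pl\"unnecke--Ruzsa) If $P+P'$ and $P'+P''$ have size $\approx n$, then so does every fixed iterated sum or difference of these three sets.
\item (Ruzsa covering) If $|P+E|\lap|P|$, then $E$ is covered by $\lap1$ translates of the neighborhood of $P-P$ at the given scale.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{BI} E. Bombieri and H. Iwaniec, \emph{On the order of $\zeta(\frac12+it)$}, Ann. Scuola Norm. Sup. Pisa 13 (1986), 449--472.
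\bibitem{Bo} J. Bourgain, \emph{The discretized sum-product and projection theorems}, J. Anal. Math. 112 (2010), 193--236.
\bibitem{BD} J. Bourgain and C. Demeter, \emph{The proof of the $\ell^2$ decoupling conjecture}, Ann. of Math. 182 (2015), 351--389.
\bibitem{De} C. Demeter, \emph{Fourier Restriction, Decoupling, and Applications}, Cambridge University Press, 2020.
\bibitem{FGM} Y. Fu, L. Guth and D. Maldague, \emph{Sharp superlevel set estimates for small cap decouplings of the parabola}, Rev. Mat. Iberoam. 39 (2023), 975--1004.
\bibitem{G1} L. Guth, \emph{Decoupling estimates in Fourier analysis}, arXiv:2207.00652.
\bibitem{G2} L. Guth, \emph{Sharp examples for decoupling and related questions}, recorded lecture, 2023.
\bibitem{GMW} L. Guth, D. Maldague and H. Wang, \emph{Improved decoupling for the parabola}, arXiv:2009.07953.
\bibitem{GM} L. Guth and J. Maynard, \emph{New large value estimates for Dirichlet polynomials}, arXiv:2405.20552.
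\bibitem{HS} W. He and N. de Saxc\'e, \emph{Sum-product for real Lie groups}, arXiv:1806.06375.
\bibitem{Hr} E. Hrushovski, \emph{On pseudo-finite dimensions}, Notre Dame J. Form. Log. 54 (2013), 463--495.
\bibitem{IK} H. Iwaniec and E. Kowalski, \emph{Analytic Number Theory}, American Mathematical Society, 2004.
\bibitem{LY} Z. K. Li and P.-L. Yung, \emph{An improved high-low method for the parabola}, arXiv:2609.33949.
\bibitem{Mu} S. Mulherkar, \emph{Random configurations and Fourier decoupling}, arXiv:2611.11700.
\bibitem{Ta} T. Tao, \emph{Product set estimates for non-commutative groups}, Combinatorica 28 (2008), 547--594.
\end{thebibliography}

\end{document}
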